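\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\LSH}{\textsf{LSH}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\dns}{\mathrm{dns}}
\newcommand{\dsS}{\mathcal{S}}
\newcommand{\dsQ}{\mathcal{Q}}
\newcommand{\OL}{\mathcal{O}}

\title{Near Neighbor: A Shorter Way to Be Fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair near neighbor query asks for a uniformly random input point
within distance $r$ of a query point $q$. Har-Peled and Mahabadi showed
that locality sensitive hashing (\LSH) can answer such queries almost
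uniformly, and independently of each other, with a slowdown governed by
the local density around $q$.

We give a short, self-contained proof of their result, with an exactly
uniform output. A query discards the $O(\log n)$ largest of its buckets,
and runs one rejection sampler on the rest. The data-structure is plain
\LSH{}, and queries never modify it.
\end{abstract}

\section{Introduction}

Let $P$ be a set of $n$ points in a metric space. For a query $q$, let
$N(q,r)$ be the set of points of $P$ within distance $r$ of $q$, and let
$n(q,r)$ be its size. A near neighbor data-structure is free to return
any point of $N(q,r)$, and it may consistently prefer some of them. In
the \emph{fair} version of the problem, all these points have to be
equally likely, regardless of the answers given to earlier queries.

In high dimensions, the usual tool is \LSH{} \cite{IM98,HIM12}. It maps
$q$ to a list of buckets that, with high probability, cover $N(q,r)$.
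There are two obstacles to sampling from this list. The buckets overlap,
which favors the points that appear in many of them. They also contain
points far from $q$, and although there are few of these on average,
occasionally there are very many. Har-Peled and Mahabadi \cite{HM19}
overcame both obstacles. Here we show that each of them can be removed
by an argument of a few lines.

\subsection{Results}

Let $\dsS(n,c)$ and $\dsQ(n,c)$ be the space and query time of the
standard \LSH{} data-structure that solves the $c$-approximate near
neighbor problem with high probability. Set
\[
  \dns(q,r)=\frac{n(q,cr)+1}{n(q,r)+1}.
\]
We prove the two main results of \cite{HM19}, using space
$O(\dsS(n,c))$. As in that paper, the preprocessing succeeds for any
given query with high probability, and every query gets a fresh sample.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{Exact neighborhood.} A query returns a uniform point of
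$N(q,r)$, and with high probability it takes
$O\bigl(\dsQ(n,c)\,\dns(q,r)\log n\bigr)$ time. See
Theorem~\ref{thm:exact}, which implies \cite[Lemma~4.9]{HM19}.

\item \textbf{Approximate neighborhood.} A query returns a uniform point
of a set $S$, where $N(q,r)\subseteq S\subseteq N(q,cr)$, in
$O(\dsQ(n,c))$ expected time. See Theorem~\ref{thm:approx}, which
implies \cite[Lemma~4.3]{HM19}.
\end{enumerate}
The samples of \cite{HM19} are uniform up to a factor of
$1+\varepsilon$, and the time bounds there have additional logarithmic
factors in $n$ and $1/\varepsilon$.

\subsection{The argument, and earlier work}

\paragraph{Overlaps.}
Suppose there are $g$ buckets. Draw a random entry, say the point $x$ in
the $i$th bucket. Probe random buckets until one of them contains $x$,
and \emph{accept if it is the $i$th bucket}. This cancels the
multiplicity of $x$ exactly. Moreover, every probe ends the query with
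probability $1/g$, whichever point is being tested, and this bounds the
total number of probes.

\paragraph{Far points.}
With high probability, every near point is in more than
$k=\Theta(\log n)$ buckets. It is therefore safe to \emph{discard the $k$
largest buckets}. The total size of the others is, with high probability,
at most a constant times the expected total size. An unwanted point can
then simply be rejected whenever it is drawn.

\paragraph{Earlier proofs.}
In \cite{HM19}, the number of probes is converted into an acceptance
probability. This calls for a truncation, an estimate of the resulting
error, an argument about the dependence between work and stopping, and
restarts. Far points are deleted during the query, using a dynamic
weighted sampler, and restored afterwards. For the high probability
bound, entire \LSH{} structures are switched off in mid-query, so the set
being sampled changes over time. A second layer of rejection then yields
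the exact neighborhood. None of these steps is needed here.

Exact uniformity is not new. Aum\"uller, Pagh and Silvestri \cite{APS20}
obtained it by sampling segments of a random permutation of $P$, with a
distinct-elements sketch in every bucket; see also the joint journal
version \cite{AHMPS22}. Their time bound is additive in the density, and
Remark~\ref{rem:additive} derives such a bound from our proof, for
monotone hash families. Andoni et al.\ \cite{AHKO26} use exact fairness
to withstand adaptive queries.

Recently, Huang, Tao and Wang \cite{HTW26} gave an optimal algorithm for
sampling from a union of sets, in the context of database joins. We know
this work only from its abstract. Our acceptance rule may coincide with
theirs, and we claim no priority for the case of
Lemma~\ref{lem:sample} without outliers. A better union sampler does not
by itself remove the second obstacle.

\paragraph{Origin of the ingredients.}
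Drawing a random entry, and then probing random sets until a hit, comes
from the coverage algorithm of Karp, Luby and Madras \cite{KLM89} for
estimating the size of a union. The reduction of fair near neighbor to
union sampling with outliers is from \cite{HM19}. Ahle, Aum\"uller and
Pagh \cite{AAP17} read bucket sizes to decide where to search. Dropping
extreme values to gain concentration is the idea behind the trimmed
mean, see \cite{LM21}.

\subsection{Paper organization}

Section~\ref{sec:prelims} fixes the model and recalls two standard tools.
The sampler is in Section~\ref{sec:union}, and Section~\ref{sec:nn}
applies it to \LSH{}.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Set representation.}
As in \cite{HM19}, each set is kept in an array and in a hash table, so
that its size, its $i$th element, and a membership test are available in
constant time. Drawing a uniform integer from a range, computing a
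distance, and evaluating a hash function are each one operation. We write
$[g]=\{1,\ldots,g\}$.

\paragraph{Weighted sampling.}
Given $g$ nonnegative integer weights, not all zero, the alias method
\cite{Wal77,Vos91} spends $O(g)$ time on preprocessing, and then draws an
index with probability proportional to its weight in $O(1)$ time. (Binary
search on the prefix sums would do as well, at the price of a factor of
$O(\log g)$.)

\paragraph{Concentration.}
We use Chernoff's inequality in the following form.

\begin{lemma}
\label{lem:chernoff}
Let $Z$ be a sum of independent random variables with values in $[0,1]$,
and let $k>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\Ex{Z}\geq 3k$, then $\Prob{Z\leq k}\leq 2^{-k}$.
\item If $\Ex{Z}\leq k/6$, then $\Prob{Z\geq k}\leq 2^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a>0$ and $z\in[0,1]$, convexity gives $a^z\leq 1+(a-1)z$. Hence
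$\Ex{a^Z}\leq e^{(a-1)\Ex{Z}}$. Markov's inequality, with $a=1/2$ and
$a=4$, bounds the two probabilities by $(2e^{-3/2})^k$ and
$(e^{1/2}/4)^k$, respectively. Both are at most $2^{-k}$.
\end{proof}

\section{Data-structure: Exact sampling from a union}
\label{sec:union}

\paragraph{The problem.}
A collection of sets is stored as above. A query names $g\geq1$ of them,
$X_1,\ldots,X_g$, and supplies a constant time test for membership in a
set $\OL$ of \emph{outliers}. The task is to sample uniformly from
\[
  S=(X_1\cup\cdots\cup X_g)\setminus\OL .
\]
An \emph{entry} is a pair $(i,x)$ with $x\in X_i$. Let $m=\sum_i|X_i|$ be
the number of entries.

\paragraph{The algorithm.}
Prepare for weighted sampling with the weights $|X_1|,\ldots,|X_g|$. Then
perform up to $m$ rounds of the following.
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item Draw a uniform entry $(i,x)$, by choosing $i$ with probability
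$|X_i|/m$, and then $x$ uniformly from $X_i$. If $x\in\OL$, the round
ends.
\item Draw independent uniform indices $j\in[g]$, until $x\in X_j$. Each
such draw is a \emph{probe}.
\item If $j=i$, output $x$ and stop.
\end{enumerate}
If all $m$ rounds fail, compute $S$ by scanning the sets. Output a
uniform element of $S$, or report that it is empty.

\begin{lemma}
\label{lem:sample}
The algorithm outputs a uniform element of $S$, or correctly reports that
$S=\emptyset$. Let
\[
  W=g+\frac{m}{|S|+1}.
\]
The running time is $O(W)$ in expectation. For any $\lambda\geq1$, it is
$O(\lambda W)$ with probability at least $1-2e^{-\lambda}$.
\end{lemma}
\begin{proof}
Consider an element $x\in S$ that belongs to $d$ of the sets. A round
draws $x$ with probability $d/m$. The last probe $j$ of the round is then
uniform among the $d$ indices of the sets containing $x$, and $i$ is one
of them. So the round outputs $x$ with probability $(d/m)(1/d)=1/m$. This
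is the same for all $x\in S$, and the final scan is also uniform. Thus
the output is uniform.

Let $R$ be the number of rounds, and let $K$ be the number of probes in
all the rounds together. The running time is $O(g+R+K)$, since the scan
takes $O(g+m)$ time and happens only if $R=m$. Whatever happened before
it, a probe equals the current $i$ with probability $1/g$, and in that
case the algorithm stops. Similarly, a round succeeds with probability
$|S|/m$. Hence $K$ is stochastically dominated by a geometric variable
with mean $g$, and if $S\neq\emptyset$, then $R$ is dominated by one with
mean $m/|S|\leq 2W$. If $S=\emptyset$, then $R=m\leq W$. Finally, a
geometric variable with mean $u$ exceeds $\lceil\lambda u\rceil$ with
probability at most $(1-1/u)^{\lambda u}\leq e^{-\lambda}$.
\end{proof}

Let $b$ be the number of entries $(i,x)$ with $x\in\OL$. Since
$m\leq g|S|+b$, we have
\begin{equation}
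\label{eq:outliers}
  W\leq 2g+b.
\end{equation}
In particular, without outliers, the expected time is $O(g)$.

\begin{remark}
The sampler of \cite[Lemma~3.10]{HM19} is also given a budget $B$, and
may stop early and report that $b>B$. We do not need this, but it is easy
to add. Record the distinct outlier entries drawn, and stop once there are
more than $B$ of them. Every round still outputs each $x\in S$ with
probability $1/m$, and the expected time is $O(g+B)$. For $b\leq2B$, this
follows from \eqref{eq:outliers}. Otherwise, each outlier entry drawn is
new with probability at least $1/2$, so in expectation at most $2(B+1)$
rounds draw an outlier. There are at most $K$ other rounds.
\end{remark}

\section{Finding a fair near neighbor}
\label{sec:nn}

\subsection{Background on \LSH}

We assume that the metric space admits \LSH{}. That is, there is a
distribution on hash functions $h$, and an integer $L\geq1$, such that for
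all points $p$ and $q$,
\begin{equation}
\label{eq:lsh}
\begin{aligned}
  \dist(p,q)\leq r &\implies \Prob{h(p)=h(q)}\geq 1/L,\\
  \dist(p,q)> cr &\implies \Prob{h(p)=h(q)}\leq 1/n.
\end{aligned}
\end{equation}
This is the standard setting \cite{IM98,HIM12}. Starting from a family
with the bounds $p_1>p_2$ in place of $1/L$ and $1/n$, one concatenates
$\lceil\log_{1/p_2}n\rceil$ independent functions. This gives
\eqref{eq:lsh} with $L=\lceil n^\rho/p_1\rceil$, where
$\rho=\log p_1/\log p_2$.

\paragraph{Preprocessing.}
For a failure probability $\delta\in(0,1/2]$, set
\[
  k=\left\lceil\log_2\frac{n+1}{\delta}\right\rceil
  \qquad\text{and}\qquad T=3kL.
\]
Draw independent hash functions $h_1,\ldots,h_T$, and store the partition
of $P$ into buckets defined by each of them. The buckets of a query $q$
are $H_i(q)=\{p\in P\mid h_i(p)=h_i(q)\}$, for $i\in[T]$. For
$\delta=n^{-O(1)}$, these are the usual $T=O(L\log n)$ hash tables, and
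$nT$ and $T$ are, up to constants, the bounds $\dsS(n,c)$ and
$\dsQ(n,c)$.

\begin{lemma}
\label{lem:cover}
Fix a query $q$. With probability at least $1-n2^{-k}$, every point of
$N(q,r)$ is in more than $k$ of the buckets $H_1(q),\ldots,H_T(q)$.
\end{lemma}
\begin{proof}
The number of these buckets containing a given point of $N(q,r)$ is a sum
of independent indicators, with expectation at least $T/L=3k$. Apply
Lemma~\ref{lem:chernoff}(i) and the union bound.
\end{proof}

\subsection{Approximate neighborhood}

\paragraph{Query processing.}
Run the algorithm of Lemma~\ref{lem:sample} on all $T$ buckets of $q$. The
outliers are the points at distance more than $cr$ from $q$.

\begin{theorem}
\label{thm:approx}
The data-structure uses $O(nT)$ space. For a fixed query $q$, the above
procedure returns a uniform point of $S=N(q,cr)\cap\bigcup_iH_i(q)$, or
correctly reports that $S$ is empty. With probability at least $1-\delta$
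over the preprocessing, $N(q,r)\subseteq S\subseteq N(q,cr)$. The expected
query time, over all the random choices, is $O(T)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sample} gives uniformity, and Lemma~\ref{lem:cover} gives
$N(q,r)\subseteq S$. By \eqref{eq:lsh}, the number $b$ of outlier entries
has $\Ex{b}\leq T\cdot n\cdot(1/n)=T$. So $\Ex{W}\leq3T$, by
\eqref{eq:outliers}.
\end{proof}

\subsection{Exact neighborhood}

We now want a time bound that holds with high probability. The total size
of the buckets need not be concentrated, since a tight cluster of far
points can fall into one of them all at once. Removing a few buckets
takes care of this.

\paragraph{Query processing.}
Look up the sizes of the $T$ buckets of $q$, and discard the $k$ largest,
breaking ties by index. This takes $O(T)$ time, using linear time
selection. Run the algorithm of Lemma~\ref{lem:sample} on the remaining
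buckets. The outliers are the points at distance more than $r$ from $q$.

\begin{lemma}
\label{lem:trim}
Fix a query $q$, and let $\mu>0$ be an upper bound on
$\Ex{\sum_i|H_i(q)|}$. With probability at least $1-2^{-k}$, the remaining
buckets have total size less than $6\mu$.
\end{lemma}
\begin{proof}
Let $\tau=6\mu/k$ and $Z=\sum_{i=1}^T\min\bigl(|H_i(q)|/\tau,\,1\bigr)$.
The terms are independent, and $\Ex{Z}\leq\mu/\tau=k/6$. By
Lemma~\ref{lem:chernoff}(ii), we have $Z<k$ with probability at least
$1-2^{-k}$. In this case fewer than $k$ buckets have size $\tau$ or more,
so all of those are discarded. Each remaining bucket contributes its size,
divided by $\tau$, to $Z$. Their total size is thus at most
$\tau Z<6\mu$.
\end{proof}

\begin{theorem}
\label{thm:exact}
The data-structure uses $O(nT)$ space. For a fixed query $q$, the following
holds with probability at least $1-\delta$ over the preprocessing. Every
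run of the above procedure returns each point of $N(q,r)$ with probability
exactly $1/n(q,r)$, or correctly reports that $N(q,r)$ is empty. The query
time is $O(T\,\dns(q,r))$ in expectation. For any $\lambda\geq1$, it is
$O(\lambda T\,\dns(q,r))$ with probability at least $1-2e^{-\lambda}$.
\end{theorem}
\begin{proof}
By \eqref{eq:lsh}, each bucket has expected size at most $n(q,cr)+1$, so
take $\mu=T\,(n(q,cr)+1)$. The conclusions of Lemmas~\ref{lem:cover}
and~\ref{lem:trim} hold together with probability at least
$1-(n+1)2^{-k}\geq1-\delta$. Assume they do. Every point of $N(q,r)$ is in
more than $k$ buckets, and only $k$ buckets are discarded. Hence the set
being sampled is $S=N(q,r)$, and Lemma~\ref{lem:sample} applies with
\begin{equation}
\label{eq:work}
  W\leq T+\frac{6\mu}{n(q,r)+1}.
\end{equation}
For our choice of $\mu$, this is at most $7T\,\dns(q,r)$.
\end{proof}

Taking $\delta=n^{-O(1)}$ and $\lambda=\Theta(\log n)$ gives the results
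stated in the introduction. The following remarks are not needed for
them.

\begin{remark}[Several queries]
Queries only read the tables, and each uses fresh random bits. So, given
the tables, an answer is uniform on its set $S$ regardless of all earlier
answers, even if $q$ is chosen with full knowledge of the tables. The
inclusion $N(q,r)\subseteq S$ and the bounds on the bucket sizes are for a
query chosen independently of the tables, as are the \LSH{} guarantees
used in \cite{HM19}. Replacing $\delta$ by $\delta/M$ makes
Theorem~\ref{thm:exact} hold simultaneously for any fixed set of $M$
possible queries.
\end{remark}

\begin{remark}[Including the failure event]
Averaged over the preprocessing too, the procedure of
Theorem~\ref{thm:exact} returns each point of $N(q,r)$ with probability
between $(1-\delta)/n(q,r)$ and $1/n(q,r)+\delta$. For
$\varepsilon\in(0,1)$ and $\delta\leq\varepsilon/(2n)$, this is within a
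factor of $1+\varepsilon$ of uniform. Thus $T=O(L\log(n/\varepsilon))$
tables give almost uniformity with no conditioning.
\end{remark}

\begin{remark}[An additive bound]
\label{rem:additive}
Suppose, in addition, that points at distance more than $r$ collide with
probability $O(1/L)$. This holds if the collision probability is a
nonincreasing function of the distance, and $L$ is the reciprocal of its
value at $r$, rounded up. Let $a=n(q,cr)-n(q,r)$. One can then take
$\mu=T\,(n(q,r)+1)+O(ka)$, and \eqref{eq:work} becomes
\[
  W=O\left(\left(L+\frac{a}{n(q,r)+1}\right)\log\frac{n}{\delta}\right).
\]
For such families, the same algorithm therefore achieves the additive
bound of \cite{APS20,AHMPS22}, and also the one mentioned in a footnote of
\cite{HM19}.
\end{remark}

\end{document}
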